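\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}
\title{\bf The possible nonzero $Z$-spectra of nonnegative tensors and the limits of $Z$-eigenvalue localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
For every order $m\geq3$, the sets of nonzero $Z$-eigenvalues of entrywise positive symmetric tensors are determined. They are the nonempty finite sets $\Sigma\subseteq\R\setminus\{0\}$ with $\Sigma=-\Sigma$ when $m$ is odd, and with $\max\Sigma+\min\Sigma>0$ when $m$ is even. The corresponding problem for nonnegative tensors without symmetry is also solved. As an application, two worst-case limits on $Z$-eigenvalue localization are proved, assuming $\mathrm{P}\neq\mathrm{NP}$. Every polynomial-time enclosure of the $Z$-spectrum by intervals covers almost all of $[-\varrho,\varrho]$ for some nonnegative symmetric tensors whose only nonzero $Z$-eigenvalues are $\pm\varrho$. Without symmetry, it almost reaches the Ger\v{s}gorin radius for some nonnegative tensors whose only $Z$-eigenvalue is $0$.

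\section{Introduction}
Throughout, $m\geq3$, $n\geq 2$, $N=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ form the space $\R^{[m,n]}$. Such a tensor is nonnegative (positive) when all its entries are, and symmetric when permuting the indices leaves the entries unchanged. Put
$$(\A x^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T\A x^{m-1}.$$
Following \cite{cpz}, $\A$ is weakly symmetric when $\nabla\A x^m=m\A x^{m-1}$. A real number $\lambda$ is a $Z$-eigenvalue \cite{lim,qi} when $\A x^{m-1}=\lambda x$ for some real unit vector $x$. The $Z$-eigenvalues form the $Z$-spectrum $\sigma(\A)$, and their largest modulus is the $Z$-spectral radius $\varrho(\A)$.

For weakly symmetric $\A$, the $Z$-spectrum is the set of critical values of the form $F(x)=\A x^m$ on the unit sphere, and we also write $\sigma(F)$ and $\varrho(F)$. Forms with nonnegative (positive) coefficients correspond to nonnegative (positive) symmetric tensors. Chang, Pearson and Zhang proved the following Perron--Frobenius theorem.

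\begin{thm}\emph{\cite{cpz}}\label{cpz}
A weakly symmetric tensor $\A$ has finitely many $Z$-eigenvalues. If it is also nonnegative, then $\varrho(\A)\in\sigma(\A)$.
\end{thm}

The basic localization result is the Ger\v{s}gorin-type theorem of Wang, Zhou and Caccetta.

\begin{thm}\emph{\cite[Theorem 3.1]{wzc}}\label{ger}
Let $\A\in\R^{[m,n]}$, $R_i(\A)=\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$ and $R(\A)=\max_iR_i(\A)$. Then $|\lambda|\leq R(\A)$ for all $\lambda\in\sigma(\A)$.
\end{thm}

This disc can be improved by reducing its radius or by removing part of its interior. Brauer-type sets \cite{wzc} do the first, and the second was studied for another notion of eigenvalue in \cite{llll}. Zhao \cite{zhao} proposed a set that does both. Split $R_i=r_i^{\Delta_j}+r_i^{\overline\Delta_j}$ according to whether or not $j$ occurs among $i_2,\dots,i_m$, and let
\begin{align*}
\hat\Omega_{i,j}&=\{z:|z|<\min(r_i^{\overline\Delta_j},r_j^{\Delta_j})\},\\
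\Omega'_{i,j}&=\{z:|z|\leq R_i,\ (|z|-r_i^{\overline\Delta_j})(|z|-r_j^{\Delta_j})\leq r_i^{\Delta_j}r_j^{\overline\Delta_j}\}.
\end{align*}
Theorem 4 of \cite{zhao} asserts that $\sigma(\A)$ lies in
$\Omega(\A)=\big(\bigcup_i\bigcap_{j\neq i}\hat\Omega_{i,j}\big)\cup\big(\bigcup_i\bigcap_{j\neq i}\Omega'_{i,j}\big)$.
However, the gaps of this set can contain $Z$-eigenvalues.

\begin{example}\label{eg1}
Let $\A\in\R^{[4,3]}$ be diagonal with diagonal entries $1,4,4$. Then $\Omega(\A)=\{|z|\leq1\}\cup\{|z|=4\}$. But $x=(0,1,1)^T/\sqrt2$ satisfies $\A x^3=2x$.
\end{example}

The argument of \cite{zhao} does prove inclusion in $\bigcup_i\bigcap_{j\ne i}(\hat\Omega_{i,j}\cup\Omega'_{i,j})$, so its bound for $\varrho(\A)$ is unaffected. This corrected set is again a disc. Two questions arise. Is the interior of the $Z$-spectrum of a nonnegative tensor subject to any restriction? Can an efficiently computable set be relied on to find its gaps?

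For matrices, the first question is the nonnegative inverse eigenvalue problem. Boyle and Handelman \cite{bh} solved it for the nonzero spectrum of primitive matrices, where infinitely many trace inequalities accompany the Perron condition. For tensors, the number of eigenvalues was studied in \cite{cs}, and Kozhasov \cite{koz} constructed symmetric tensors with the maximal number of real eigenvectors. We know of no earlier description of the possible sets of values. Closest to the second question are the NP-hardness of maximizing a cubic form on the sphere \cite{nes} and of deciding whether a given number is an eigenvalue \cite{hl}; see also \cite{ah} for unconstrained critical points. These results leave room for small enclosures of the spectrum.

The aim of this paper is to answer both questions. Section 2 describes the possible nonzero $Z$-spectra of positive symmetric tensors and of general nonnegative tensors. Section 3 uses the same constructions to show that, in the worst case and unless $\mathrm{P}=\mathrm{NP}$, the second answer is no.

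\section{Main results}
Our first result says that parity and the Perron condition are the only restrictions on the finite set $\sigma(\A)\setminus\{0\}$.

\begin{thm}\label{main}
Let $m\geq3$ and $\Sigma\subseteq\R\setminus\{0\}$. There is a positive weakly symmetric tensor $\A$ of order $m$ with $\sigma(\A)\setminus\{0\}=\Sigma$ if and only if $\Sigma$ is finite, nonempty, and
$$\Sigma=-\Sigma\quad(m\text{ odd}),\qquad \max\Sigma+\min\Sigma>0\quad(m\text{ even}).$$
In that case $\A$ can be chosen symmetric, of dimension at most $|\Sigma|+1$, with $\sigma(\A)=\Sigma\cup\{0\}$. For odd $m$ one can also have $\sigma(\A)=\Sigma$.
\end{thm}

The difficulty is to avoid unwanted eigenvalues, since a diagonal cubic form already has up to $2^n-1$ positive ones. We use blocks of variables that compete for one common variable $s$, so that at most one block can be nonzero in an eigenvector. For $0<\alpha<\frac12$ put
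$$\beta(\alpha)=2\sqrt{\alpha(1-2\alpha)},\qquad \lambda(\alpha)=2\sqrt{\alpha(1-\alpha)}.$$
Note that $\lambda(\alpha)$ increases from $0$ to $1$. For a cubic form $G$, call $X$ a \emph{fixed point} if $X=\frac13\nabla G(X)$. The nonzero elements of $\sigma(G)$ are the numbers $\pm1/\|X\|$ for the nonzero fixed points $X$.

\begin{lemma}\label{block}
Let $B_j$ be cubic forms in disjoint blocks of variables $Y_j$, let $0<\alpha_j<\frac12$, and
\begin{equation}\label{G}
G=s^3+\sum_j\big(3\alpha_js\|Y_j\|^2+B_j(Y_j)\big).
\end{equation}
Then $0\notin\sigma(G)$, and the only nonzero fixed point with all $Y_j=0$ is the coordinate vector $e_s$. Let $X$ be a fixed point with $Y_j\neq0$. Then $0<s<1$, and $Y_j/\|Y_j\|$ is a $Z$-eigenvector of $B_j$ with an eigenvalue $g>0$. With $\alpha=\alpha_j$, $\theta=g^2/\beta(\alpha)^2$ and $\xi=2(1-\alpha)s-1$, we have
\begin{equation}\label{xi}
\xi^2\leq4(1-2\alpha)s(1-s)(\theta-1)
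\end{equation}
and $\|X\|^2\geq(1-\xi^2)/(\theta\lambda(\alpha)^2)$. In particular $\theta\geq1+\xi^2$. Equality holds in \eqref{xi} exactly when all other blocks vanish.

Conversely, if $0<g\in\sigma(B_j)$ and $s\in(0,1)$ give equality in \eqref{xi}, then $\lambda(\alpha)/\sqrt{1-\xi^2}\in\sigma(G)$.
\end{lemma}
\begin{proof}
Since $\partial_sG$ is positive definite, $0\notin\sigma(G)$. The fixed point equations are
$$s(1-s)=\sum_i\alpha_i\|Y_i\|^2,\qquad (1-2\alpha_js)Y_j=\tfrac13\nabla B_j(Y_j).$$
Let $r=\|Y_j\|>0$. Then $0<s<1$ and $g=(1-2\alpha s)/r>0$. Expanding the square gives
$$\xi^2=(1-2\alpha s)^2-4(1-2\alpha)s(1-s)=4(1-2\alpha)\big(\theta\alpha r^2-s(1-s)\big).$$
Now $\alpha r^2\leq s(1-s)$, with equality exactly when the other blocks vanish. This proves \eqref{xi} and its equality case. The same identity gives $\theta\alpha r^2\geq s(1-s)$, and
$$s^2+\frac{s(1-s)}{\alpha}=\frac{1-\xi^2}{\lambda(\alpha)^2},$$
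so the bound for $\|X\|$ follows. For the converse, take for $Y_j$ the eigenvector of length $r=(1-2\alpha s)/g$ and set the other blocks to zero. Then $\alpha r^2=s(1-s)$, so this is a fixed point whose squared norm is given by the last display.
\end{proof}

Let $p$ be a critical point of a smooth function $f$ on the sphere. It is \emph{nondegenerate} if the Hessian at $p$ is nonsingular. It is a \emph{fold} if the kernel of the Hessian is spanned by one vector $v$ and the third derivative of $f$ along a curve through $p$ with velocity $v$ is nonzero. This derivative does not depend on the curve, and we orient $v$ to make it positive.

\begin{lemma}\label{cubic}
Let $0<\alpha_j<\frac12$, not necessarily distinct, and
\begin{equation}\label{G0}
G(s,y)=s^3+\sum_{j=1}^k\big(3\alpha_jsy_j^2+\beta(\alpha_j)y_j^3\big).
\end{equation}
The critical points of $G$ on the sphere are $\pm e_s,\pm u_1,\dots,\pm u_k$, where $u_j$ lies in the open positive quadrant of the $(s,y_j)$-plane. The point $e_s$ is nondegenerate with value $1$. The point $u_j$ is a fold with value $\lambda(\alpha_j)$, and its kernel direction $v_j$ lies in that plane.
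\end{lemma}
\begin{proof}
In Lemma \ref{block} we have $\theta=1$. Hence $\xi=0$ and \eqref{xi} is an equality, which gives the points and their values. At a fixed point with $y_i=0$, the direction $y_i$ splits off from the Hessian with an eigenvalue that is a positive multiple of $2\alpha_is-1<0$. So $e_s$ is nondegenerate.

On the unit circle of the $(s,y_j)$-plane, the derivative of $G$ is a binary cubic form. Its only real projective zeros are $e_s$, which is simple, and $u_j$. Thus $u_j$ is a double zero, and therefore a fold.
\end{proof}

The next lemma is the standard local description of a perturbed fold. We include the proof because the derivatives are needed.

\begin{lemma}\label{fold}
Let $f_\tau$ be a smooth family of functions on the sphere, with a finite-dimensional parameter $\tau$. Let $p$ be a nondegenerate critical point or a fold of $f_0$. There are a neighbourhood $U$ of $p$ and a smooth function $a(\tau)$, with $a(0)=f_0(p)$ and $\partial_\tau a(0)=\partial_\tau f_\tau(p)|_{\tau=0}$, such that the following holds for small $\tau$.

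\emph{(i)} In the nondegenerate case, $f_\tau$ has exactly one critical point in $U$. It is nondegenerate and has value $a(\tau)$.

\emph{(ii)} In the fold case there is a smooth $b(\tau)$ with $b(0)=0$ and $\partial_\tau b(0)=\partial_\tau\partial_vf_\tau(p)|_{\tau=0}$. If $b(\tau)>0$, then $f_\tau$ has no critical point in $U$. If $b(\tau)=0$, it has exactly one, a fold with value $a(\tau)$.
\end{lemma}
\begin{proof}
Part (i) is the implicit function theorem. For (ii), choose coordinates $(\xi,\zeta)$ centred at $p$ with $\partial_\xi=v$ there. Solve $\partial_\zeta f_\tau=0$ for $\zeta=\zeta(\xi,\tau)$; then $\partial_\xi\zeta(0,0)=0$. The critical points of $f_\tau$ near $p$ correspond to those of $\psi_\tau(\xi)=f_\tau(\xi,\zeta(\xi,\tau))$. As $\psi_0''(0)=0<\psi_0'''(0)$, the function $\psi_\tau'$ has a unique local minimum point $\xi(\tau)$ near $0$, which is smooth in $\tau$. Take $a=\psi_\tau(\xi(\tau))$ and $b=\psi'_\tau(\xi(\tau))$. The derivatives follow from the chain rule.
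\end{proof}

Positivity is obtained as follows. Let $F\neq0$ be a form with nonnegative coefficients of degree $d\leq m$, where $d\equiv m\pmod 2$. Let $M=I+\varepsilon J$, where $J$ is the all-ones matrix. For $\varepsilon>0$ all coefficients of the form $F(Mx)\|Mx\|^{m-d}$ are positive. The diffeomorphism $x\mapsto Mx/\|Mx\|$ of the sphere turns this form into $h_\varepsilon F$, where $h_\varepsilon(x)=\|M^{-1}x\|^{-m}$ is even and $h_0=1$. Hence:
\begin{equation}\label{pos}
\begin{gathered}
\text{the critical values of }h_\varepsilon F\text{ form the $Z$-spectrum}\\
\text{of a positive symmetric tensor of order }m.
\end{gathered}
\end{equation}
For even $m$ we also need to control the level zero. Here $\grad$ denotes the gradient on the sphere.

\begin{lemma}\label{zero}
Let $f_\tau=tC_\tau+\sum_iw_i^2D_{i,\tau}$, where $t,w_i$ are coordinates and $C_\tau,D_{i,\tau}$ are smooth families on the sphere. Suppose that on $Z=\{t=0,\,w=0,\,C_0=0\}$ all $D_{i,0}$ are positive and the gradients of $t,w_i,C_0$ are linearly independent. Then $Z$ has a neighbourhood in which, for small $\tau$ and $\varepsilon$, every critical point of $h_\varepsilon f_\tau$ satisfies $t=0$, $w=0$ and $C_\tau=0$.
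\end{lemma}
\begin{proof}
Put $d^2=t^2+\|w\|^2+C_\tau^2$. Near $Z$ we have $f_\tau=O(d^2)$, while
$$\grad f_\tau=C_\tau\grad t+t\grad C_\tau+2\sum_iD_{i,\tau}w_i\grad w_i+O(d^2)$$
has norm at least a constant times $d$, uniformly in small $\tau$. So $\grad(h_\varepsilon f_\tau)\neq0$ when $d>0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $F$ have positive coefficients. Its $Z$-spectrum is finite by Theorem \ref{cpz} and contains $\max F>0$. It is symmetric when $m$ is odd. When $m$ is even, $F(x)>0$ if the nonzero coordinates of $x$ have one sign, and $|F(x)|<F(|x|)$ otherwise. Thus $\min F>-\max F$, and the conditions are necessary.

Replacing $x_n$ by $(x_n+x_{n+1})/\sqrt2$ preserves positivity and changes $\sigma$ into $\sigma\cup\{0\}$. So we need not arrange that $0\in\sigma$. We may also rescale $\Sigma$. With $\ell=(x_1+x_2)/\sqrt2$, the binary forms $\ell^m$ ($m$ even) and $\frac12(\ell^m+\ell\|x\|^{m-1})$ ($m$ odd) have $Z$-spectra $\{0,1\}$ and $\{\pm1\}$. We may therefore assume that $\Sigma$ has elements of different moduli. Critical points will be listed up to the antipodal map. By compactness, a small perturbation has no critical points outside a given neighbourhood of the original critical set.

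\medskip
Case I: $m$ is odd. Write $\Sigma=\{\pm1,\pm\lambda(\alpha_1),\dots,\pm\lambda(\alpha_k)\}$ and take $G$ from \eqref{G0}. Let $\tau$ perturb the coefficients of $s^3$, $sy_j^2$ and $y_j^3$, all of which are positive. Apply Lemma \ref{fold} to the family $h_\varepsilon G_\tau$, and consider the function $a$ at $e_s$ and the functions $a,b$ at each $u_j$.

Their Jacobian in $\tau$ is block triangular, because $sy_j^2$ and $y_j^3$ vanish to second order at $e_s$ and at $u_i$ for $i\neq j$. It is invertible, because $s^3=1$ at $e_s$, and $y_j^2$ times a linear form in $(s,y_j)$ can have any value and any $v_j$-derivative at $u_j$. By the implicit function theorem, for small $\varepsilon>0$ there is a small $\tau$ for which all these functions keep their original values. Then the critical values of $h_\varepsilon G_\tau$ are exactly $\Sigma$, and \eqref{pos} applies.

\medskip
Case II: $m$ is even and $\Sigma=\{\nu_1,\dots,\nu_n\}\subset(0,\infty)$. The critical points of $\sum_i\nu_ix_i^2$ are the coordinate vectors, and they are nondegenerate. Argue as in Case I, perturbing the $\nu_i$.

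\medskip
Case III: $m$ is even and $\min\Sigma<0$. We proceed in four steps.

\emph{Step 1: a quartic form.} For $G$ as in \eqref{G0}, $Y=(s,y)$, $r=\|Y\|$ and $c>0$, put
$$F_0(t,Y)=tG(Y)+c(t^4+2t^2r^2).$$
Writing $t=\cos\phi$ and $Y=u\sin\phi$, with $\|u\|=1$ and $0\le\phi\le\pi$, we get
\begin{equation}\label{polar}
F_0=G(u)\cos\phi\sin^3\phi+c(1-\sin^4\phi).
\end{equation}
The critical points are $e_t$, the points of $Z=\{t=0,\ G=0\}$, and the points at which $u$ is critical for $G$, with value $g>0$, and $z=t/r$ solves
$$g(3z^2-1)=4cz.$$
This equation has simple roots $z_+>0>z_-$. The corresponding values $\varphi_+(g)$ and $\varphi_-(g)$ are the maximum and the minimum of \eqref{polar} over $\phi$ when $G(u)=g$. At these points the mixed derivatives in $(\phi,u)$ vanish and $\partial_\phi^2F_0\neq0$. So $u=e_s$ gives two nondegenerate points, and $u=u_j$ gives two folds with kernel direction $v_j$.

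The ratio $-\varphi_-(1)/\varphi_+(1)$ is continuous in $c$, equals $1$ at $c=0$, and tends to $0$ as $c\to\infty$. So we can choose $c>0$ and rescale $\Sigma$ to get $\max\Sigma=\varphi_+(1)$ and $\min\Sigma=\varphi_-(1)$. Also $\varphi_\pm$ are continuous in $g$, with $\varphi_+(0)=c$ and $\varphi_-(0)=0$. Hence each element of $\Sigma$ in $(\min\Sigma,0)\cup(c,\max\Sigma)$ equals $\varphi_+(\lambda(\alpha_j))$ or $\varphi_-(\lambda(\alpha_j))$ for some $\alpha_j$. We give each such element its own variable $y_j$, and this defines $G$. Of the two folds over $u_j$, one has the value we want; the other is unwanted.

\emph{Step 2: removing $e_t$ and the unwanted folds.} Add $\eta(t^3s+t^4)$ to $F_0$, where $\eta>0$ is small. Let $\tau$ perturb the positive coefficients of
$$ts^3,\quad t^2s^2,\quad tsy_j^2,\quad ty_j^3,\quad t^2y_j^2.$$
Consider $a$ at the two nondegenerate points, $a$ and $b$ at the wanted folds, and $b$ at the unwanted folds. As in Case I, their Jacobian in $\tau$ is block triangular.

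The first block has rows $(ts^3,t^2s^2)$ with $t/s=z_\pm$, so it is invertible. In the $j$th block, one combination of $tsy_j^2$ and $ty_j^3$ changes $a$ and neither $b$. A second combination and $t^2y_j^2$ have $v_j$-derivatives $tr^3$ and $\kappa t^2r^2$ at both folds, where $\kappa=\partial_{v_j}(y_j^2)(u_j)\neq0$. Since $t/r$ differs at the two folds, this block is invertible as well.

Hence there is $\tau=O(\eta)$ that keeps all these values $a$, keeps $b=0$ at the wanted folds, and makes $b=\eta$ at the unwanted ones. The resulting form has nonnegative coefficients and can be written as
$$F_1=tG_1(Y)+\eta t^3s+c't^4+2t^2Q(Y),\qquad c'=c+\eta.$$
Here $Q=q_0s^2+\sum_jq_jy_j^2$ with all $q_i=c+O(\eta)$, and $\partial_sG_1\geq\gamma r^2$ with $\gamma>0$ independent of $\eta$.

In the chart $t=1$, a critical point satisfies $\partial_sF_1=4sF_1/(1+r^2)$, that is,
$$\partial_sG_1+\eta=O(\eta r+r^3).$$
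This is impossible when $r$ is below a bound independent of $\eta$. So $F_1$ has no critical point near $e_t$. Next, $F_1=tC$ for a cubic form $C$, and Lemma \ref{zero} applies at $Z$ because $0\notin\sigma(G)$. Thus the critical set of $F_1$ consists of $\{t=C=0\}$ and of nondegenerate points and folds whose values are exactly $\Sigma\setminus(0,c]$.

\emph{Step 3: the values in $(0,c]$.} Let $\nu_1,\nu_2,\dots$ be the distinct elements of $\Sigma\cap(0,c]$. With one new variable $w_i$ for each, put
$$F_2=F_1+2c't^2\|w\|^2+(r^2+\|w\|^2)\sum_i\nu_iw_i^2.$$
Then $\partial F_2/\partial w_i=w_iE_i$, where
$$E_i=4c't^2+2\sum_k\nu_kw_k^2+2\nu_i(r^2+\|w\|^2).$$
We claim that a critical point with value $\lambda$ and $E_i=4\lambda$ must be $\pm e_{w_i}$.

First, $w_k=0$ for $k\neq i$, since otherwise $E_k=4\lambda$ and $\nu_k=\nu_i$. Write $\nu=\nu_i$, so that $4\lambda=4c't^2+4\nu w_i^2+2\nu r^2$. In $\nabla F_2=4\lambda x$, take $t$ times the $t$-component, the inner product of the $Y$-component with $Y$, and the $s$-component. This gives
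\begin{align}
tG_1+3\eta t^3s&=t^2\big(4(\nu-c')w_i^2+2\nu r^2-4Q\big),\label{e1}\\
3tG_1+\eta t^3s&=4t^2(c'r^2-Q)+2\nu r^2(w_i^2+r^2),\label{e2}\\
t(\partial_sG_1+\eta t^2)&=s\big(4(c'-q_0)t^2+2\nu(w_i^2+r^2)\big).\label{e3}
\end{align}
If $t=0$, then \eqref{e2} gives $r=0$, as claimed. Suppose $t\neq0$. Since $\nu\leq c<c'$ and $Q\geq cr^2/2$, equations \eqref{e1} and \eqref{e2} give
$$8\eta t^3s=t^2\big(12(\nu-c')w_i^2+(6\nu-4c')r^2-8Q\big)-2\nu r^2(w_i^2+r^2)\leq0.$$
So $ts\leq0$, and multiplying \eqref{e3} by $t$ yields
$$\gamma s^2+\eta t^2\leq4|c'-q_0|\,|ts|=O(\eta)|ts|.$$
The left side is positive and at least $2\sqrt{\gamma\eta}\,|ts|$. This is a contradiction for small $\eta$, and the claim follows.

By the claim, the only critical points with $w\neq0$ are the $e_{w_i}$. At $e_{w_i}$ the value is $\nu_i$. The Hessian is diagonal, with nonzero entries $4(c'-\nu_i)$, $-2\nu_i$ and $2(\nu_k-\nu_i)$ in the directions $t$, $Y$ and $w_k$. The critical points with $w=0$ are those of $F_1$. There each direction $w_i$ splits off from the Hessian with eigenvalue $E_i-4\lambda$, which is nonzero by the claim. Hence nondegenerate points and folds keep their types, and $\sigma(F_2)\setminus\{0\}=\Sigma$.

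\emph{Step 4: positivity.} Fix a sufficiently small $\eta$, and perturb the coefficients of $ts^3$, $t^2s^2$, $tsy_j^2$, $ty_j^3$ and $w_i^4$ in $F_2$. Consider the functions $a$ and $b$ at the critical points with nonzero value. The monomial $w_i^4$ controls the value at $e_{w_i}$ alone. As $\eta\to0$, the rest of the Jacobian tends to the matrix of Step 2 with the unwanted folds and the columns $t^2y_j^2$ omitted. That matrix is invertible, as in Case I.

So for small $\varepsilon>0$ we can compensate for the factor $h_\varepsilon$ and keep all these functions unchanged. By Lemma \ref{zero}, no nonzero critical value appears near $\{t=0,\,w=0,\,C=0\}$. Now \eqref{pos} gives the required tensor, of dimension $|\Sigma|$.
\end{proof}

\begin{example}
Taking $\alpha_1=\frac1{10}$ and $\alpha_2=\frac15$ in Lemma \ref{cubic}, the form
$$s^3+\tfrac3{10}sy_1^2+\tfrac{2\sqrt2}5y_1^3+\tfrac35sy_2^2+\tfrac{2\sqrt3}5y_2^3$$
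has $Z$-spectrum $\{\pm1,\pm\frac45,\pm\frac35\}$. The set $\{1,-0.8,-0.9\}$ is not the set of nonzero eigenvalues of any positive matrix, since the trace would be negative. By Theorem \ref{main}, it is the nonzero $Z$-spectrum of a positive symmetric tensor of each even order $m\geq4$.
\end{example}

For even $m$, the eigenvalue $0$ cannot always be omitted.

\begin{thm}\label{second}
Let $m$ be even and let $\A\in\R^{[m,n]}$ be positive and weakly symmetric with $\varrho(\A)=1$. Then $\A$ has a $Z$-eigenvalue in $[-\delta,1)$, where $\delta=m\sqrt{(2m+1)/(n-1)}$. Consequently, if a finite set $\Lambda\subset(-1,-\frac12)$ has sufficiently many elements in terms of $m$, then $\{1\}\cup\Lambda$ is not the $Z$-spectrum of such a tensor in any dimension.
\end{thm}
\begin{proof}
The mean $\mu$ of $F=\A x^m$ over the sphere is nonnegative. On each great circle $F$ is a trigonometric polynomial of degree at most $m$, so $\|\grad F\|\leq m$ by Bernstein's inequality. By the Poincar\'e inequality, the mean of $(F-\mu)^2$ is at most $m^2/(n-1)$. The same bound therefore holds on some great circle. On that circle, the Cauchy--Schwarz inequality for the Fourier coefficients gives $|F-\mu|\leq\delta$, so $F\geq-\delta$.

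Suppose that $[-\delta,1)$ contains no critical value. Then the gradient flow carries the circle into any given neighbourhood of the set of maximizers. The nonzero coordinates of a maximizer have one sign, so the image eventually avoids the hyperplane $\sum_ix_i=0$. But the image is connected and invariant under $x\mapsto-x$, a contradiction.

If $\sigma(\A)=\{1\}\cup\Lambda$, it follows that $\delta>\frac12$, so $n\leq4m^2(2m+1)$. A symmetric tensor of even order has at most $((m-1)^n-1)/(m-2)$ distinct $Z$-eigenvalues \cite{cs}, and this bounds $|\Lambda|$.
\end{proof}

Without weak symmetry, both finiteness and the Perron condition disappear. Below, a single point counts as an interval.

\begin{thm}\label{nonsym}
Let $m\geq3$. A set $S\subseteq\R$ containing $0$ is the $Z$-spectrum of a nonnegative tensor of order $m$ if and only if it is a finite union of compact intervals, with $S=-S$ when $m$ is odd.
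\end{thm}
\begin{proof}
Every $Z$-spectrum is compact and semialgebraic, and it is symmetric for odd $m$. Conversely, let $S$ be the disjoint union of the intervals $[a_i,b_i]$. Put
$$P(u)=-\prod_i(u-a_i)(u-b_i)=\sum_{k=0}^dp_ku^k,$$
so that $S=\{P\geq0\}$. Set $y_0=1$. In the $2d+3$ unknowns $y=(y_1,\dots,y_d,\bar y_0,\dots,\bar y_d,\omega,\omega')$, consider the $2d+2$ equations
\begin{gather*}
y_k+\bar y_k=0\quad(0\le k\le d),\qquad \bar y_{k+1}+y_1y_k=0\quad(1\le k<d),\\
\omega^2+\sum_{p_k>0}p_k\bar y_k+\sum_{p_k<0}|p_k|y_k=0,\qquad \|y\|^2+K\bar y_0=0.
\end{gather*}
They say that $y_k=-\bar y_k=y_1^k$, $\omega^2=P(y_1)$ and $\|y\|^2=K$. For large $K$, the values of $y_1$ on the solutions form exactly $S$.

Homogenize the equations to quadratic forms in $(x_0,y)$ and append a zero form. This gives a vector $q(x_0,y)$ of $2d+3$ forms with nonnegative coefficients. For $x=(x_0,y,z)$ with $z\in\R^{2d+3}$, define a nonnegative tensor by
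$$\A x^{m-1}=\ell x+\big(0,\ x_0^{m-2}z,\ x_0^{m-3}q\big),\qquad \ell=(1+K)^{(m-2)/2}x_0^{m-3}y_1.$$
A unit vector with $x_0\neq0$ is an eigenvector exactly when $z=0$ and $q=0$. Then $x_0^2(1+K)=1$ and $\lambda=\ell=(\operatorname{sign}x_0)^m\,y_1/x_0$. These eigenvalues fill $S$.

If $x_0=0$ and $m\geq4$, then $\A x^{m-1}=0$. If $x_0=0$ and $m=3$, then $y\neq0$ would force $\lambda=\ell$ and $q(0,y)=0$, although one component of $q(0,y)$ is $\|y\|^2$. So $y=0$, and again $\lambda=0$.
\end{proof}

\section{Limits of $Z$-eigenvalue localization for nonnegative tensors}
As an application of Lemma \ref{block}, we show that a $Z$-spectrum with at most three points is hard to tell from one that almost fills $[-\varrho,\varrho]$, even when $\varrho$ is known. Put $\varrho_m=1$ for odd $m$ and $\varrho_m=3\sqrt3/16$ for even $m$.

\begin{thm}\label{gaps}
Fix $m\geq3$ and $0<\varepsilon<\frac12$. For nonnegative symmetric $\A\in\R^{[m,n]}$ with rational entries and $\varrho(\A)=\varrho_m$, it is NP-hard to distinguish the following cases:

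\emph{(a)} $\sigma(\A)\subseteq\{-\varrho_m,0,\varrho_m\}$;

\emph{(b)} every real $\lambda$ with $\varepsilon\varrho_m\leq|\lambda|\leq(1-\varepsilon)\varrho_m$ is within $2^{-n^{1/6}}$ of $\sigma(\A)$.
\end{thm}
\begin{proof}
We reduce from the problem of deciding whether a graph on $p$ vertices has a clique of size $k\le p$. By adding isolated vertices we may take $p$ large. Implied constants depend only on $\varepsilon$.

Give each vertex the weight $2$. For $i=1,\dots,p$, add two nonadjacent vertices of weights $2$ and $2+2^{-i}$, joined to all other vertices. Let $W=2k+2p$. In a no-instance every clique has weight less than $W-1$. In a yes-instance there are cliques of all the weights $W+l2^{-p}$ with $0\leq l<2^p$.

We encode the cliques by a weighted form of the Motzkin--Straus construction \cite{ghpr,ms} and Nesterov's passage to cubic forms \cite{nes}. Let $\omega_i$ be the weight of vertex $i$, and put
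$$P(z)=\sum_i(1-1/\omega_i)z_i^4+\sum_{i\sim j}z_i^2z_j^2,$$
where the second sum is over ordered adjacent pairs. On unit vectors supported on a clique of weight $\omega$, we have $P=1-\sum_iz_i^4/\omega_i$. Its maximum there is $1-1/\omega$. This is a critical value on the whole sphere, because $P$ is even in each variable. Moreover $P$ is convex under transfers of mass between $z_i^2$ and $z_j^2$ for nonadjacent $i,j$. So its global maximum is attained on a clique.

A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the binary expansion of $ab$. Hence $P=\sum_lq_l^2$ for $O(p^2)$ quadratic monomials $q_l$ with positive rational coefficients. Put
$$B(z,\zeta)=\sum_l\zeta_lq_l(z),\qquad g(\omega)=\sqrt{\tfrac4{27}(1-1/\omega)}.$$
If the unit vector $z$ is critical for $P$ and $P(z)>0$, then $(\sqrt{2/3}\,z,\ q(z)/\sqrt{3P(z)})$ is critical for $B$, with value $\sqrt{4P(z)/27}$. So $g(\omega)\in\sigma(B)$ for every clique weight $\omega$. By the Cauchy--Schwarz inequality, $\varrho(B)$ is the largest of these numbers.

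Let $\alpha_j$ run over the multiples of $W^{-3}$ in $(0,\frac12)$ with $\varepsilon/2\leq\lambda(\alpha_j)\leq1-\varepsilon$. By bisection find rational $\gamma_j>0$ such that
$$\theta_j(\omega):=\frac{\gamma_j^2g(\omega)^2}{\beta(\alpha_j)^2}\quad\text{satisfies}\quad1\leq\theta_j(W)\leq1+2^{-p}.$$
Let $G$ be the form \eqref{G} with $B_j=\gamma_jB$. It has $O(p^5)$ variables and is computed in polynomial time.

For any instance, the number $\theta$ of Lemma \ref{block} is at most $1+O(1/p)$. So a fixed point with $Y_j\neq0$ has $\xi^2=O(1/p)$ and
$$\|X\|^2\geq\frac{1-O(1/p)}{(1-\varepsilon)^2}>1.$$
Hence $\varrho(G)=1$. In a no-instance we would have
$$\theta\leq\theta_j(W-1)\leq(1+2^{-p})\big(1-(W-1)^{-2}\big)<1.$$
So there is no such fixed point, and $\sigma(G)=\{\pm1\}$.

Consider a yes-instance, and let $\lambda\in[\varepsilon,1-\varepsilon]$. Choose $\alpha=\alpha_j$ with $0\leq\lambda-\lambda(\alpha)=O(W^{-3})$. Then $\lambda=\lambda(\alpha)/\sqrt{1-\xi_0^2}$ with $0\leq\xi_0=O(W^{-3/2})$. For $0\leq\xi<1-2\alpha$, equality in \eqref{xi} reads $\theta=1+\chi(\xi)^2$, where
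$$\chi(\xi)=\frac{\xi}{\sqrt{4(1-2\alpha)s(1-s)}},\qquad s=\frac{1+\xi}{2(1-\alpha)}\in\big(\tfrac12,1\big).$$
The denominator of $\chi$ is at most $1$ and decreases to $0$. So $\chi'\geq1$, and $\chi$ maps onto $[0,\infty)$.

We have $\chi(\xi_0)^2=O(W^{-3})$, while $\theta_j(W+1)\geq1+W^{-2}$. Therefore some clique weight $\omega\in[W,W+1)$ satisfies
$$\theta_j(\omega)=1+\chi(\xi_0)^2+O(2^{-p}).$$
Define $\xi_1\geq0$ by $\theta_j(\omega)=1+\chi(\xi_1)^2$. Then $|\xi_1-\xi_0|=O(2^{-p/2})$. By Lemma \ref{block}, $\lambda(\alpha)/\sqrt{1-\xi_1^2}$ is a $Z$-eigenvalue, and it is within $O(2^{-p/2})$ of $\lambda$. Negative $\lambda$ follow by symmetry.

For odd $m$, take the form $G\|x\|^{m-3}$. For even $m$, take $tG\|x\|^{m-4}$, where $x$ includes a new variable $t$. By \eqref{polar} with $c=0$, its $Z$-spectrum is $\{0\}\cup\varrho_m\sigma(G)$. In both cases $n=O(p^5)$, so the error $O(2^{-p/2})$ is at most $2^{-n^{1/6}}$.
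\end{proof}

Without symmetry, the same happens to the radius in Theorem \ref{ger}. The idea of encoding quadratic equations in an eigenvalue problem is from \cite{hl}.

\begin{thm}\label{radius}
Fix $m\geq3$. For nonnegative $\A\in\R^{[m,n]}$ with rational entries and $R(\A)\geq1$, it is NP-hard to distinguish $\sigma(\A)=\{0\}$ from $\sigma(\A)\supseteq[0,(1-2^{-n})R(\A)]$.
\end{thm}
\begin{proof}
Given positive integers $a_1,\dots,a_p,b$, it is NP-hard to decide whether $\sum_{i\in S}a_i=b$ for some set $S$. Let $x=(x_0,y_1,\dots,y_p,z_0,\dots,z_p)$, so that $n=2p+2$. Put
$$\delta=\frac{2^{-n}}{m(1+b+\sum_ia_i)},\qquad q_0=x_0\Big(\delta bx_0+\sum_ia_iy_i\Big),\qquad q_i=y_i(y_i+\delta x_0).$$
Define a nonnegative tensor by
$$\A x^{m-1}=x_0^{m-2}x+\big(0,\ 0,\ \delta x_0^{m-3}q\big),$$
where $q_i$ is added in the row of $z_i$. Then $1\leq R(\A)\leq1+2^{-n-1}$.

The vector $e_{z_0}$ has eigenvalue $0$. An eigenpair with $x_0=0$ and $\lambda\neq0$ would have $y=0$ and hence $\A x^{m-1}=0$, which is impossible. A unit vector with $x_0\neq0$ is an eigenvector exactly when $q=0$, and then $\lambda=x_0^{m-2}$. The condition $q=0$ says that $-y/(\delta x_0)$ is the indicator vector of a solution $S$.

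So $\sigma(\A)=\{0\}$ if there is no solution. If there is one, then $z$ is unrestricted, and $x_0$ takes every value in $(0,(1+p\delta^2)^{-1/2}]$. Finally,
$$(1+p\delta^2)^{-(m-2)/2}\geq1-2^{-n-1}\geq(1-2^{-n})R(\A).\qedhere$$
\end{proof}

By a \emph{localization algorithm} for a class of tensors we mean an algorithm that, given a rational tensor $\A$ in the class, lists finitely many intervals with rational endpoints whose union $L(\A)$ contains $\sigma(\A)$. The real parts of Ger\v{s}gorin- and Brauer-type sets, rounded outwards, are polynomial-time examples.

\begin{cor}\label{cor}
Assume $\mathrm{P}\neq\mathrm{NP}$, and fix $m\geq3$ and $\varepsilon>0$.

\emph{(i)} For every polynomial-time localization algorithm for nonnegative symmetric tensors of order $m$, there are infinitely many inputs with $\sigma(\A)\subseteq\{-\varrho_m,0,\varrho_m\}$ for which $L(\A)$ covers at least a fraction $1-\varepsilon$ of $[-\varrho_m,\varrho_m]$.

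\emph{(ii)} For every polynomial-time localization algorithm for nonnegative tensors of order $m$, there are infinitely many inputs with $\sigma(\A)=\{0\}$ and $R(\A)\geq1$ for which $L(\A)\supseteq[0,(1-2^{-n})R(\A)]$.
\end{cor}
\begin{proof}
We may take $\varepsilon<1$. Apply the reduction of Theorem \ref{gaps} with $\varepsilon/3$. The complement of $L(\A)$ has polynomially many components. In case (b), each meets the two ranges named there in length at most $4\cdot2^{-n^{1/6}}$. So the covering property in (i) holds for all large yes-instances. It can be tested in polynomial time. If it held for only finitely many no-instances, the clique problem would be in $\mathrm{P}$. Part (ii) follows from Theorem \ref{radius} in the same way.
\end{proof}

\begin{remark}
Corollary \ref{cor} is a worst-case statement. It does not prevent a set from being tighter than another on particular tensors. Also, the tensors in Theorem \ref{gaps} have a known $Z$-spectral radius, so part (i) says nothing about how well $\varrho(\A)$ can be bounded for weakly symmetric tensors.
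\end{remark}

\section{Conclusion}
For every order $m\geq3$, we have determined the possible nonzero $Z$-spectra of positive weakly symmetric tensors and of general nonnegative tensors. Unlike the matrix case, no trace conditions appear. Assuming $\mathrm{P}\neq\mathrm{NP}$, polynomial-time localization by intervals cannot be relied on to exclude any fixed proportion of $[-\varrho(\A),\varrho(\A)]$ for nonnegative symmetric tensors with at most three $Z$-eigenvalues. Nor can it be relied on to improve the Ger\v{s}gorin radius by any fixed factor for nonnegative tensors with $Z$-spectrum $\{0\}$. We have not determined which sets without $0$ are the full $Z$-spectrum of a positive symmetric tensor of even order. Theorem \ref{second} shows that further conditions are needed there.

\end{document}
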